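# Buying Noisy Labels in Bulk: The Square Root Is the Critical Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a learning problem with $2^D$ candidate models can be solved with $n$ labels requested one at a time, and that a batch of $m$ labels costs $c(m)$ for a sublinear function $c$. For every such $c$, we determine up to polylogarithmic factors the worst-case cost of solving the problem in batches with polynomially many labels. For $c(m)=m^p$, this cost is $n^pD^{1-p}$ without label noise and $\min\{n,\,n^pD^{\max\{p,1-p\}}\}$ with it. Noise therefore leaves the worst-case bulk price unchanged when $p\le 1/2$, and raises it polynomially when $1/2<p<1$. The upper bound simulates an arbitrary sequential learner using a hierarchy of batch sizes. The lower bound rests on a problem in which a batch of $m$ noisy labels is worth only $\sqrt m$ sequential ones.

## 1 Introduction

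A laboratory can often run a hundred assays for little more than the price of one. An active learner that waits for each answer before choosing its next question gets none of this discount. Yang and Carbonell [1] modeled the situation with a sublinear cost function, and showed that the disagreement-based algorithm CAL and its noise-robust variant can be rewritten to exploit it. Their bounds are expressed through the disagreement coefficient. However, disagreement-based learners can be far from optimal under noise [2], so these bounds do not say what discount is available to the best learner for a problem.

We ask whether the discount is available to *every* active learner. If all we know is that some sequential algorithm solves a problem with $n$ labels, how cheaply can the problem be solved in bulk? Does noise change the answer? One might expect noise to make batching easier, since each noisy label says little and there seems less reason to wait for it.

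Existing guarantees for batch learning concern particular models and algorithms [1, 3], or objectives with adaptive submodular structure [4, 5]. Guillory and Bilmes [6] compare a greedy policy with the best policy under given query costs, which leaves open how expensive that best policy is. Azimi et al. [7] choose batches by simulating a sequential policy, and evaluate the resulting learner empirically. On the negative side, Goyal and Saks [8] show that computing a noisy OR with linearly many queries takes $\Omega(\log^* n)$ rounds. We know of no earlier work that determines the bulk cost of matching an arbitrary sequential learner under noise.

We determine this cost for every sublinear cost function, in terms of $n$ and the logarithm $D$ of the number of candidate models. Up to polylogarithmic factors, the main cases are as follows.

| Cost of $m$ labels | Realizable | Noisy |
|---|---|---|
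| $m^p$, $\;0<p\le 1/2$ | $n^pD^{1-p}$ | $n^pD^{1-p}$ |
| $m^p$, $\;1/2\le p\le 1$ | $n^pD^{1-p}$ | $\min\{n,(nD)^p\}$ |
| $B+m$, $\;B\ge1$ | $BD+n$ | $BD+n\min\{\sqrt B,D\}$ |

The realizable column is elementary and serves as a baseline. The noisy column, and the general formula behind it (Theorem 5.1), are our main results.

## 2 Definitions and Notation

The instance space $\mathcal X$ is countable, and a known marginal distribution gives each point positive mass. Every point then recurs infinitely often in the unlabeled data, so a label request amounts to naming a point $x$ and receiving a fresh label. A *model* $g$ assigns to each $x$ a distribution $g_x$ on $\{-1,+1\}$. The learner knows a finite set $\mathcal F$ containing the true model $f$. The problem is *realizable* if all models in $\mathcal F$ have deterministic labels.

An algorithm has *confidence* $1-\delta$ if, for every $f\in\mathcal F$, with probability at least $1-\delta$ it returns a classifier whose error rate is within a prescribed $\epsilon$ of the Bayes error rate.

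**Definition 2.1.** *For integers $2\le D\le n$, an $(n,D)$-problem is one for which $|\mathcal F|\le 2^D$ and some sequential algorithm $\mathcal A$ has confidence $0.9$ using at most $n$ labels.*

When simulating $\mathcal A$, we first draw and fix its internal randomness. We write $x(u)$ for the point it requests after receiving the string of answers $u$. Where this is undefined, for example after $\mathcal A$ halts, $x(u)$ is an arbitrary fixed point.

A batch of $m$ labels costs $c(m)>0$. As in [1], $c$ is nondecreasing and $c(m)/m$ is nonincreasing on $[1,\infty)$. It follows that $c$ is continuous and subadditive. Our results compare $c$ with the square root.

**Definition 2.2.** *Let $\psi(b)=c(b)/\sqrt b$, and*

$$\Psi=\max_{n/D\,\le\, b\,\le\, nD}\ \min\Big\{\sqrt{nD}\,\psi(b),\ \ n\min_{1\le b'\le b}\psi(b')\Big\}.$$

The lower bounds apply to algorithms that request at most $Q$ labels in total, and lose a factor $\log Q$. Some cap is needed, since for constant $c$ one enormous batch would be cheap. We write $C$ for a sufficiently large universal constant.

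For label distributions $\mu,\nu$, let $H^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2\le2$. We use the standard facts that $H$ is a metric, that $H^2$ is convex in each argument, and that $H^2$ is at most the KL divergence and at most the $\chi^2$ divergence.

## 3 Batching Any Learner in the Realizable Case: Speculative Halving

Without noise, we can guess the answers to $\mathcal A$'s requests by the halving rule [9], and then check many guesses at once.

---

Algorithm: Speculative Halving($\mathcal A$)
1. $V\leftarrow\mathcal F$, $u\leftarrow$ the empty string, $\ell\leftarrow\lceil n/D\rceil$
2. While $|u|<n$
3. &emsp;Run $\mathcal A$ from $u$ for $\ell$ steps, answering by the majority vote of $V$
4. &emsp;Request the labels of these $\ell$ points in one batch
5. &emsp;Append the true labels to $u$, stopping after the first wrong guess, if any
6. &emsp;Remove from $V$ the models inconsistent with the batch
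7. Return the output of $\mathcal A$ on the first $n$ labels of $u$

---

**Theorem 3.1.** *(a) On every realizable $(n,D)$-problem, Speculative Halving returns the same classifier as $\mathcal A$, at cost at most $4D\,c(n/D)$.*

*(b) If $Q\ge n$ and $D\ge C\ln Q$, there is a realizable $(n,D)$-problem on which every algorithm with confidence $1/2$ and at most $Q$ labels has expected cost $\Omega(D\,c(n/D)/\log Q)$ for some model.*

For the lower bound we use a construction that will also serve in the noisy case. A *gadget* is a finite set of points with models $g^i$, indexed by a finite set $I$, in which no label is a fair coin. It has *price* at least $\rho$ if the following holds for uniformly random $i$: any algorithm that always spends less than $\rho$, and then lists at most $Q+1$ indices, lists $i$ with probability at most $0.1$.

The *chain* of length $R$ has one copy of the gadget for each *address* in $I^0\cup\dots\cup I^{R-1}$, and a single point for each address in $I^R$. Its models are indexed by $I^R$. Under $(i_1,\dots,i_R)$, the copy with address $(i_1,\dots,i_{s-1})$ follows $g^{i_s}$, and the point with address $(i_1,\dots,i_R)$ has label $+1$. All other labels are $-1$. The marginal is uniform, and $\epsilon$ is small enough that only the Bayes classifier is acceptable.

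**Lemma 3.2.** *If the gadget has price at least $\rho$, every algorithm for the chain with confidence $1/2$ and at most $Q$ labels has expected cost at least $0.4R\rho$ under a uniformly random model.*

*Proof.* A correct output identifies the positive point with address in $I^R$. Treat the output as a final, free batch naming one such point. Let $\tau_s$ be the first batch containing an address that begins with $(i_1,\dots,i_s)$, with $\tau_0=1$. These times are nondecreasing, and are finite on success. Let $C_s$ be the cost of batches $\tau_{s-1},\dots,\tau_s-1$.

Fix $i_1,\dots,i_{s-1}$, and turn the learner into an algorithm for the gadget as follows. Forward its requests in the copy $(i_1,\dots,i_{s-1})$ to the gadget. Simulate the earlier active copies from the known indices, and answer $-1$ elsewhere. Halt before answering any batch that would bring the cost, counted from batch $\tau_{s-1}$, to $\rho$ or more. List the $s$-th entries of all addresses named, including those in the unanswered batch.

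This algorithm spends less than $\rho$, and its simulation is exact until batch $\tau_s$ has been issued. It therefore lists $i_s$ whenever $\tau_s<\infty$ and $C_s<\rho$, so that event has probability at most $0.1$. Hence with probability at least $0.4$ the learner succeeds and $C_s\ge\rho$. Sum over $s$. $\square$

*Proof of Theorem 3.1.* (a) The string $u$ is always a true history of $\mathcal A$. A batch containing a wrong guess at least halves $V$, and any other batch adds $\ell$ labels to $u$. So there are at most $2D$ batches, each costing $c(\ell)\le2c(n/D)$.

(b) Let $k=\lceil\log_2(20(Q+1))\rceil$, $R=\lfloor D/(2k)\rfloor$ and $m=\lfloor n/(2R)\rfloor\ge n/D$. The gadget has $m$ rows of $k+1$ points. An index specifies a row and a string $v\in\{\pm1\}^k$. That row is labeled $(+1,v)$, and all other points are labeled $-1$. Scanning the first column and then reading the row takes at most $m+k$ labels. Also $|I|\le2^{2k}$, so the chain is an $(n,D)$-problem.

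An algorithm spending less than $c(m)/20$ requests fewer than $m/20$ labels. Consider its run when every answer is $-1$. This run touches the special row with probability at most $0.05$, and lists the true index with probability at most $(Q+1)2^{-k}\le0.05$. So the price is at least $c(m)/20$, and Lemma 3.2 applies. $\square$

For $c(m)=\sqrt m$, part (a) gives cost $O(\sqrt{nD})$. Lin and Lin [10] obtain a bound of this form for quantum query algorithms by the same guess-and-check idea.

## 4 Batching Any Learner with Noise: The Cascade

Noisy labels cannot be guessed, but their distribution can. Suppose we buy $r$ labels at each point that $\mathcal A$ visits, and give $\mathcal A$ an artificial label drawn from the resulting estimate. The total estimation error along the run is then about $D/r$. Taking $r$ to be a large multiple of $D$ gives an accurate simulation, but a sequential one. To batch it, we use the simulation with $r/2$ labels per point to draft long stretches of the run, and correct these by rejection sampling. The drafts are produced recursively in the same way.

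Drafting and correcting is the principle of speculative decoding [11], which has block [12], staged [13] and recursive [14] versions. Those methods can evaluate the probabilities of their target distribution. Here the target is unknown, and every level must learn it from labels while the simulation runs.

A *block* from a history $u$ is a sequence $(\mu_1,y_1,\dots,\mu_T,y_T)$ of label distributions and labels, with $T\ge1$. Its points are $x_t=x(uy_1\cdots y_{t-1})$, and its *loss* is $\min\{1,\sum_tH^2(\mu_t,f_{x_t})\}$. A random block of bounded length is *faithful* if, given $T\ge t$ and $\mu_1,y_1,\dots,\mu_t$, the label $y_t$ has law $\mu_t$. By the tower property, mixtures of faithful blocks are faithful. So is a faithful block followed by another that is faithful given everything before it.

Fix integers $\ell,J\ge1$, and put $\kappa=1/(J+1)$ and $M=(1-\kappa)^{-5}$. There are levels $0,\dots,J$, and level $j$ returns blocks of length at most $\ell2^j$.

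---

Algorithm: Level$_0(u)$
1. Let the distribution $\pi(g)$ be proportional to the square root of the likelihood of $g$ on all labels previously requested by level $0$
2. For $t=1,\dots,\ell$
3. &emsp;$G_t\leftarrow\{g\in\mathcal F:\sum_{s<t}H^2(g_{x_s},\mu_s)\le1\}$
4. &emsp;$\mu_t\leftarrow$ the $\pi$-weighted average of $g_{x_t}$ over $G_t$ (a fair coin if $\pi(G_t)=0$)
5. &emsp;Draw $y_t\sim\mu_t$
6. Request one label at each $x_t$ in one batch, and return $(\mu_t,y_t)_{t\le\ell}$

---

A level $j\ge1$ obtains a draft $(\mu_t,y_t)_{t\le T}$ and buys a list $Z_t$ of $2^j$ labels at each $x_t$. It then forms a progressive mixture estimate $\nu_t$, as in [15]. Starting from the uniform prior on $\mathcal F$, it processes one at a time the labels it has stored, followed by those in $Z_1,\dots,Z_t$. Just before each label of $Z_t$, it records the posterior predictive distribution at $x_t$. The average of these $2^j$ distributions is $\nu_t$. Note that $\nu_t$ does not depend on $y_t$ or on later steps. Write

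$$H_t^2=H^2(\mu_t,\nu_t),\qquad W_t=\prod_{s\le t}\frac{\nu_s(y_s)}{\mu_s(y_s)}.$$

Call a label $y$ a *surprise* at step $t$ if $\mu_t(y)<(1-\kappa)^2\nu_t(y)$ or $\sum_{s\le t}H_s^2>\kappa^3$. Call step $t$ a *break* if $y_t$ is a surprise or $|W_t^{-1/2}-1|>\kappa$.

---

Algorithm: Level$_j(u)$, for $j\ge1$
1. Call Level$_{j-1}$ from $u$, and again from the end of the returned block. Join the two blocks into a draft $(\mu_t,y_t)_{t\le T}$
2. Request $Z_1,\dots,Z_T$ in one batch, and compute $\nu_1,\dots,\nu_T$
3. Let $\sigma$ be the first break, or $T$ if there is none
4. For each $t\le\sigma$ and each surprise $y$ at step $t$, give the string $y_1\cdots y_{t-1}y$ weight $W_{t-1}\nu_t(y)$. If $y_\sigma$ is not a surprise, also give $y_1\cdots y_\sigma$ weight $W_\sigma$
5. Select at most one string, each with probability equal to its weight divided by $M$. If none is selected, go to Step 1
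6. If $y'_1\cdots y'_S$ is selected, store $(x_t,Z_t)_{t\le S}$ and return $(\nu_t,y'_t)_{t\le S}$

---

Each level keeps what it has stored, even if a higher level discards its block. The *Cascade* starts from the empty history and extends it by calls to Level$_J$ until it has length at least $n$. It returns the output of $\mathcal A$ on the first $n$ labels. We use two versions.

- The *full* Cascade with accuracy $\beta\in(0,1)$ has $\ell=\lceil n/D\rceil$ and $J=\lceil\log_2(256D/\beta^3)\rceil$.
- The Cascade *truncated* at an integer $w\in[1,n]$ has $\ell=\min\{w,\lceil n/D\rceil\}$, and $J$ is the least positive integer with $\ell2^J\ge w$. Its top level instead buys $w$ labels per point and takes $\nu_t$ to be the empirical distribution of $Z_t$.

For fixed $\beta$, both versions have $J=O(\log D)$ and $\ell2^J=O(n)$. The truncated version has $\ell2^J\le2w$.

**Theorem 4.1.** *Fix $\beta$. For every $\mathcal A$ using at most $n$ labels and every $f\in\mathcal F$, level $j$ requests*

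$$O\big(J^4\,n/(\ell2^j)\big)$$

*batches in expectation. Their size is at most $\ell4^j$, or at most $2w^2$ at the top of the truncated Cascade. The output of the full Cascade is within total variation distance $\beta$ of the output of $\mathcal A$ under $f$. The output of the truncated Cascade has exactly that law.*

The proof uses three lemmas. The first is a standard type of estimate for likelihood ratios.

**Lemma 4.2.** *Consider any process $(\mu_t,\nu_t,y_t)_{t\le S}$ of bounded length in which $y_t$ has law $\nu_t$ given $S\ge t$, the past, $\mu_t$ and $\nu_t$. For $0<\lambda\le1$,*

$$\mathbb P\big(\exists t\le S:\ |W_t^{-1/2}-1|>\lambda\big)\le2\lambda^{-2}\,\mathbb E\sum_{t\le S}H_t^2 .$$

*Proof.* Let $U_t=W_t^{-1/2}$. Averaging over $y_t$ gives $\mathbb E\,U_t^2\le U_{t-1}^2$ and $\mathbb E\,U_t=U_{t-1}(1-H_t^2/2)$. So the conditional expected increase of $(U_t-1)^2$ is at most $U_{t-1}H_t^2$. This is at most $2H_t^2$ until $|U_t-1|$ first exceeds $\lambda$. Stop at that time and apply Markov's inequality. $\square$

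Call one pass through Steps 1–5 an *attempt*. Condition on everything before an attempt, and suppose its draft is faithful. All variables are discrete, so the law of the draft is a product of factors $K(\mu_t\mid\cdot)\,\mu_t(y_t)$ and a last factor $K(\text{stop}\mid\cdot)$. Here the dot stands for the earlier entries, and the kernel $K$ may depend on $f$.

The *ideal process* is defined as follows. At step $t$, draw $\mu_t$ or stop according to $K$. Draw $Z_t$ independently from $f_{x_t}$, compute $\nu_t$, and draw $y_t\sim\nu_t$. Stop if $t$ is a break.

**Lemma 4.3.** *The weights in Step 4 sum to at most $M$. The attempt succeeds with probability exactly $1/M$, and given success, the record $(\mu_t,Z_t,y'_t)_{t\le S}$ has the law of the ideal process. That process ends in a break with probability at most $4\kappa^{-3}\,\mathbb E\sum_{t\le S}H_t^2$.*

*Proof.* For $t\le\sigma$ we have $W_{t-1}\le(1-\kappa)^{-2}$. From the definition of $H^2$,

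$$\nu_t\big(\{y:\mu_t(y)<(1-\kappa)^2\nu_t(y)\}\big)\le\kappa^{-2}H_t^2. \tag{1}$$

So the surprises at steps with $\sum_{s\le t}H_s^2\le\kappa^3$ have total weight at most $\kappa(1-\kappa)^{-2}$. Among steps $t\le\sigma$, the sum can exceed $\kappa^3$ only at $\sigma$. If it does, both labels are surprises there, and the remaining weight is $W_{\sigma-1}$. Otherwise the remaining weight is either $0$ or $W_\sigma\le(1-\kappa)^{-4}$. The total is at most $(1+\kappa)(1-\kappa)^{-4}\le M$.

Now fix a record of length $S$ with no break before step $S$. The draft and its purchased labels begin with $\mu_1,Z_1,y'_1,\dots,\mu_S,Z_S$ with probability

$$\prod_{t\le S}K(\mu_t\mid\cdot)\,\mathbb P(Z_t\mid x_t)\ \prod_{t<S}\mu_t(y'_t).$$

To obtain the probability that this record is selected, we multiply by

- $W_{S-1}\nu_S(y'_S)/M$, if $y'_S$ is a surprise;
- $\mu_S(y'_S)W_S/M$, if $S$ is a break but $y'_S$ is not a surprise;
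- $\mu_S(y'_S)K(\text{stop}\mid\cdot)W_S/M$, if $S$ is not a break.

In each case every $\mu_t(y'_t)$ cancels and every $\nu_t(y'_t)$ appears once. The result is $1/M$ times the ideal probability of the record. No ideal record is missed, because a label with $\nu_t(y)>0=\mu_t(y)$ is a surprise. Summing over records gives success probability $1/M$.

Finally, a break has three possible causes. By (1), Markov's inequality and Lemma 4.2, their probabilities are at most $\kappa^{-2}$, $\kappa^{-3}$ and $2\kappa^{-2}$ times $\mathbb E\sum_{t\le S}H_t^2$, respectively. $\square$

Level $0$ returns faithful blocks by construction, so by Lemma 4.3 and induction every level does. The lemma also lets us reveal each attempt at a given level in a convenient order: first whether it succeeds, then its record step by step, and then everything else. In this order, each label stored at a point $x$ has conditional law $f_x$.

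**Lemma 4.4.** *Let $e_j$ be the expected total loss of all blocks returned by level $j$. Then $e_0\le120D$. At a level $j\ge1$ using progressive mixtures, $e_j\le D2^{-j}$, even if losses are not capped at $1$. At the top of the truncated Cascade, $e_J\le3n/w$.*

*Proof.* Consider first a level using progressive mixtures. On any initial segment of its stored labels, the product of the predictive probabilities is the average likelihood over $\mathcal F$. This is at least $1/|\mathcal F|$ times the likelihood of $f$. Taking logarithms and expectations, the KL divergences from $f_x$ to the successive predictive distributions have expected sum at most $\ln|\mathcal F|\le D$. Each $\nu_t$ averages $2^j$ of these distributions, so convexity gives the claim.

At the top of the truncated Cascade, each step contributes at most $\mathbb E\,\chi^2(\nu_t\,\|\,f_{x_t})\le1/w$. At most $n+2w\le3n$ steps are returned.

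For a block of level $0$, define

$$d(g)=\sum_{t\le\ell}H^2(g_{x_t},f_{x_t}),\qquad \bar d=\sum_g\pi(g)\min\{1,d(g)\},\qquad \Delta_t=\sum_{s\le t}H^2(\mu_s,f_{x_s}).$$

We claim its loss is at most $40\bar d$. We may assume $\bar d\le1/8$. Let $\tau$ be the first $t$ with $\Delta_t>1/4$, or $\ell$ if there is none. The loss is at most $4\Delta_\tau$.

If $t\le\tau$ and $g\notin G_t$, the triangle inequality gives $1<2d(g)+2\Delta_{t-1}$, so $d(g)>1/4$. Hence $\pi(G_t)\ge1-4\bar d\ge1/2$, and by convexity

$$\Delta_\tau\le2\sum_g\pi(g)\sum_{t\le\tau:\ g\in G_t}H^2(g_{x_t},f_{x_t}).$$

The inner sum is at most $d(g)$. It is also at most $5$, since its last term is at most $2$ and the earlier terms total at most $2\cdot1+2\cdot\frac14$. Thus $\Delta_\tau\le10\bar d$, proving the claim.

We finish with the usual potential for square-root posteriors [16]. Let $\Phi$ be the sum over $g$ of the square root of the likelihood ratio of $g$ to $f$ on the labels of level $0$. It starts at $|\mathcal F|$ and is always at least $1$. Given the block, the new labels multiply $\Phi$ by a factor with mean

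$$\sum_g\pi(g)\prod_t\big(1-H^2(g_{x_t},f_{x_t})/2\big)\le\sum_g\pi(g)e^{-d(g)/2}\le1-\bar d/3 .$$

By Jensen's inequality, $\ln\Phi$ falls by at least $\bar d/3$ in expectation. So the values $\bar d$ have expected sum at most $3D$, and $e_0\le120D$. $\square$

*Proof of Theorem 4.1.* The batch sizes follow from the block lengths. To count batches, note that Lemma 4.4 gives $\ell2^je_j\le240n$ at every level.

A selected record has $\sum_{t\le S}H_t^2\le\kappa^3+2\le3$. Also, $H_t^2\le2H^2(\mu_t,f_{x_t})+2H^2(\nu_t,f_{x_t})$. Hence $\sum_{t\le S}H_t^2$ is at most three times the combined loss of the returned block and the two halves of its draft. By Lemma 4.3, the expected number of blocks returned by level $j$ that end in a break is at most $12\kappa^{-3}(e_j+e_{j-1})$.

Define the *deficit* of a block of level $j$ as $\ell2^j$ minus its length. At level $0$ it is zero. A block that does not end in a break has the same deficit as its two halves together. So the expected total deficit at level $J$ is at most

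$$\sum_{j=1}^J\ell2^j\cdot12\kappa^{-3}(e_j+e_{j-1})=O(J^4n).$$

If Level$_J$ is called $N$ times, its first $N-1$ blocks have total length below $n$. Therefore $(N-1)\ell2^J$ is at most $n$ plus the total deficit, which gives $\mathbb EN=O(J^4n/(\ell2^J))$. Each call at a positive level makes $M$ attempts in expectation, and each attempt makes two calls to the level below. So level $j$ requests at most $M(2M)^{J-j}\,\mathbb EN$ batches in expectation. Since $M^{J+1}\le4^5$, the bound follows.

In the truncated Cascade, Lemma 4.3 shows that each label of the final history is a uniformly chosen member of a fresh sample from $f_{x_t}$. The history therefore has exactly the law of a run of $\mathcal A$.

In the full Cascade, the final sequence $(\nu_t,y_t)_{t\le n}$ is faithful. Apply Lemma 4.2 to it with $\mu_t=f_{x_t}$ and $\lambda=\beta/8$. By Lemma 4.4, the resulting ratio $W_n$ exceeds $(1-\beta/8)^{-2}\le1+\beta/2$ with probability at most $128\beta^{-2}D2^{-J}\le\beta/2$. For any fixed label string $y$, the probability of producing $y$ with $W_n\le1+\beta/2$ is at most

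$$(1+\beta/2)\prod_{t\le n}f_{x_t}(y_t)\sum_{\nu_1,\dots,\nu_n}\ \prod_{t\le n}\mathbb P(\nu_t\mid\nu_1,y_1,\dots,\nu_{t-1},y_{t-1})\le(1+\beta/2)\prod_{t\le n}f_{x_t}(y_t).$$

The last product is the probability of $y$ in a true run of $\mathcal A$. The total variation distance is thus at most $\beta$. $\square$

Ignoring logarithms, level $j$ of the full Cascade buys $D/2^j$ batches of size $4^jn/D$. Under $c(m)=m^p$ this costs $n^pD^{1-p}\,2^{(2p-1)j}$. The bottom level dominates when $p<1/2$ and the top level dominates when $p>1/2$. At $p=1/2$, every level costs about $\sqrt{nD}$. The full Cascade does not need to know $c$.

The result also extends to parametric families. Changing every label probability by at most $\xi$ changes a run of at most $Q$ labels with probability at most $Q\xi$. So $\mathcal F$ may be a uniform cover at scale $1/\mathrm{poly}(n)$. For logistic regression with bounded features and weights in $d$ dimensions, this gives $D=O(d\log n)$.

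## 5 The Optimal Cost for Every Sublinear Cost Function

We now show that the two versions of the Cascade are together optimal for every cost function.

**Theorem 5.1.** *(a) Every $(n,D)$-problem can be solved with confidence $0.8$ at expected cost $O(\Psi\log^5D)$.*

*(b) If $Q\ge n$ and $D\ge C\ln Q$, there is an $(n,D)$-problem on which every algorithm with confidence $1/2$ and at most $Q$ labels has expected cost $\Omega(\Psi/\log Q)$ for some model.*

*The constants are universal. In particular, they do not depend on $c$.*

The lower bound needs a noisy gadget. Following Ben-David and Blais [17], who build on [18], we hide the answer at all addresses that are slightly correlated with an unknown string. The new ingredient is a tree: the bit to be matched next depends on the address chosen so far.

**Lemma 5.2.** *Let $a=10^{-4}$, $Q\ge2$ and $L=\ln Q$. There is a constant $C_0$ such that, for all integers $k,m$ with $C_0L\le k\le m\le Q$, some gadget with $2^k$ indices has the following two properties.*

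1. *A sequential algorithm finds any index with $m+k$ labels, failing with probability at most $Q^{-12}$.*
2. *If an algorithm's batch sizes always satisfy $\sum_j\sqrt{b_j}\le am$ and $\sum_jb_j\le amk/L$, then its list of at most $Q+1$ indices contains a uniformly random true index with probability at most $0.1$.*

*Proof.* We take $C_0$ large, which also forces $Q$ to be large. Let $\gamma=\sqrt{96L/m}\le1/2$. The points are the *nodes* $u\in\{\pm1\}^{<m}$ of a binary tree, together with $k$ points at each *leaf* $\omega\in\{\pm1\}^m$. A *table* $z$ assigns a sign to each node. Define

$$S_z(\omega)=\sum_{t=1}^m\omega_t\,z(\omega_1\cdots\omega_{t-1}),$$

and call $\omega$ *open* for $z$ if $S_z(\omega)\ge\gamma m/2$.

Each index $i\in\{\pm1\}^k$ has a table $z_i$, chosen below. Under index $i$, the label of node $u$ has mean $\gamma z_i(u)$. The $k$ points at a leaf spell out $i$ if the leaf is open for $z_i$, and otherwise all have label $-1$.

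The sequential algorithm starts at the root, requests one label, and moves to the child named by the answer. It repeats this down to a leaf, which it reads. The terms of $S_{z_i}$ along its path are independent signs with mean $\gamma$. By Hoeffding's inequality, the leaf fails to be open with probability at most $e^{-\gamma^2m/8}=Q^{-12}$. This proves the first property for any choice of tables.

For the second, we may assume the algorithm is deterministic. It requests at most $Q^2$ labels. In its *blind run*, all leaf points answer $-1$. The real and blind runs agree until an open leaf is requested. It therefore suffices to bound the probability that the blind run requests an open leaf or lists the true index.

*Step 1: a uniformly random table.* Suppose first that $z$ is uniform over all tables. Given any transcript of the blind run, its entries are independent. One label $y$ at node $u$ changes the posterior mean $\bar z(u)$ by $\gamma y(1-\bar z(u)^2)/(1+\gamma y\bar z(u))$. This is a martingale increment of magnitude at most $2\gamma$. Given the past, the changes $\xi(u)$ caused by a batch of size $b$ are therefore independent and centered, with total variance at most $4\gamma^2b$. We claim that

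$$\mathbb E\max_\omega\sum_{t=1}^m\omega_t\,\xi(\omega_1\cdots\omega_{t-1})\le16\gamma\sqrt b. \tag{2}$$

Order the leaves lexicographically. The coefficient of $\xi(u)$ takes the values $0,-1,+1,0$ on four consecutive, possibly empty, intervals of leaves. It is thus a combination of three unit step functions with coefficients $-1,2,-1$. So the sum in (2) is the same combination of three partial-sum processes, each adding the variables $\xi(u)$ in a fixed order. By Doob's $L^2$ inequality, each process has expected maximum absolute value at most $2\cdot2\gamma\sqrt b$. This proves (2).

Summing (2) over batches, the final posterior mean of $S_z(\omega)$, maximized over $\omega$, has expectation at most $16\gamma am$. It exceeds $\gamma m/4$ with probability at most $64a$. When it does not, Hoeffding's inequality shows that each requested leaf is open with posterior probability at most $e^{-\gamma^2m/32}=Q^{-3}$. So an open leaf is requested with probability at most $64a+1/Q\le0.02$.

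*Step 2: only $2^k$ tables.* For a transcript $T$, meaning a list of points and labels, let $\Lambda(T,z)=\prod(1+\gamma y\,z(u))$, with the product over its node labels $(u,y)$. The blind run under $z$ produces $T$ with probability $P_0(T)\Lambda(T,z)$, where $P_0$ is its law when node labels are fair coins.

Under any fixed $z$, each factor of $\Lambda$ has conditional mean $1+\gamma^2$. Hence $\mathbb E\Lambda\le\exp(\gamma^2amk/L)=e^{96ak}$. By Markov's inequality, $\Lambda>2^{k/4}$ has probability at most $0.01$. Define

$$\phi_T(z)=\Lambda(T,z)\cdot\mathbb I\big[\Lambda(T,z)\le2^{k/4}\text{ and }T\text{ contains a leaf open for }z\big].$$

This function does not depend on the algorithm. There are at most $2^{3Q^3}$ transcripts of length at most $Q^2$. Draw the tables $z_i$ independently and uniformly. For each $T$, Hoeffding's inequality gives

$$2^{-k}\sum_i\phi_T(z_i)\le\mathbb E_z\phi_T(z)+0.01, \tag{3}$$

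except with probability $\exp(-2\cdot10^{-4}\cdot2^{k/2})$. Since $k\ge C_0L$, a union bound shows that some choice of tables satisfies (3) for all $T$. Fix that choice.

Multiply (3) by $P_0(T)$ and sum over $T$. By Step 1, the blind run requests an open leaf and has $\Lambda\le2^{k/4}$ with probability at most $0.03$. It lists the true index and has $\Lambda\le2^{k/4}$ with probability at most $(Q+1)2^{k/4}2^{-k}\le0.01$. Adding the probability that $\Lambda>2^{k/4}$ gives at most $0.05$. $\square$

*Proof of Theorem 5.1.* (a) Let $b_j=4^jn/D$. By Theorem 4.1, when $\ell=\lceil n/D\rceil$, any level $j$ other than a truncated top has expected cost

$$O\big(J^4D2^{-j}c(b_j)\big)=O\big(J^4\sqrt{nD}\,\psi(b_j)\big). \tag{4}$$

Suppose first that $n\psi(b)>\Psi$ for all $b\in[1,nD]$. By Definition 2.2, $\sqrt{nD}\,\psi(b)\le\Psi$ throughout $[n/D,nD]$. Run the full Cascade with $\beta=0.1$. Any $b_j$ exceeding $nD$ is $O(nD)$, and so has $\psi(b_j)=O(\psi(nD))$. By (4), every level costs $O(J^4\Psi)$.

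Otherwise, let $b^*\le nD$ be least with $n\psi(b^*)\le\Psi$. Then $\sqrt{nD}\,\psi(b)\le\Psi$ for $n/D\le b<b^*$. Run the Cascade truncated at $w=\lfloor\sqrt{b^*}\rfloor$. Its top level costs

$$O\big(J^4(n/w)\,c(2w^2)\big)=O\big(J^4n\psi(b^*)\big)=O(J^4\Psi).$$

If $\ell=w$, then $J=1$ and level $0$ obeys the same bound. If $\ell<w$, each $j<J$ has $b_j\le(\ell2^j)^2<b^*$, so (4) is $O(J^4\Psi)$. In all cases, summing over the levels proves (a).

(b) Let $b$ attain the maximum in Definition 2.2, and put $r=\sqrt{nD/b}\in[1,D]$, so that $\sqrt{nD}\,\psi(b)=r\,c(b)$. With $L=\ln Q$, set

$$R=\lceil r/(CL)\rceil,\qquad m=\lfloor n/(2R)\rfloor,\qquad k=\lfloor D/(2R)\rfloor .$$

Since $D\ge CL$, we have $R\le2D/(CL)$, and so $C_0L\le k\le m\le Q$ for large enough $C$. Form the chain of length $R$ from the gadget of Lemma 5.2. It has at most $2^D$ models. Solving its gadgets in order takes $R(m+k)\le n$ labels and fails with probability at most $RQ^{-12}\le0.1$. So it is an $(n,D)$-problem.

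Let $\bar b=\min\{b,\,amk/L\}\ge1$ and $\psi_0=\min_{1\le b'\le b}\psi(b')$, and put

$$\rho=\min\{c(\bar b),\ am\psi_0\}.$$

An algorithm that spends less than $\rho$ requests fewer than $\bar b$ labels, by subadditivity. Each of its batches then costs at least $\psi_0$ times the square root of its size, so these square roots sum to less than $am$. By Lemma 5.2 the gadget has price at least $\rho$, and by Lemma 3.2 the chain costs at least $0.4R\rho$.

It remains to estimate $R\rho$. We have $Rm\ge n/4$ and $mk\ge br^2/(16R^2)$. Using $c(\bar b)\ge c(b)\,\bar b/b$ and $r/(CL)\le R\le2r$,

$$R\,c(\bar b)\ge c(b)\min\Big\{R,\ \frac{ar^2}{16RL}\Big\}=\Omega\big(r\,c(b)/L\big).$$

Hence $R\rho=\Omega(\min\{r\,c(b)/L,\ n\psi_0\})=\Omega(\Psi/L)$. $\square$

Both Cascades use $O(n^3)$ labels in expectation, so they can be capped at $Q=O(n^3)$ labels while keeping confidence $0.7$. For $D\ge C\ln Q$, the two parts of Theorem 5.1 therefore match up to a factor polylogarithmic in $n$.

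For $c(m)=m^p$, the function $\psi$ is monotone. The maximum defining $\Psi$ is at $b=n/D$ when $p\le1/2$, and at $b=nD$ when $p\ge1/2$. This gives

$$\Psi=\min\{n,\ n^pD^{\max\{p,1-p\}}\}.$$

For fixed $p>0$, the lower bound also applies to uncapped algorithms with confidence $0.8$. Indeed, one of expected cost at most $n$ exceeds $Q=(10n)^{1/p}$ labels with probability at most $0.1$. For example, take $p=3/4$ and $D=n^{1/3}$. Every realizable problem then costs $O(n^{5/6})$, while some noisy problems cost $\Omega(n/\log n)$ and get almost no discount.

For a set-up cost, $c(m)=B+m$, the function $\psi$ decreases up to $b=B$ and increases afterward. Considering the two ranges separately gives $\Psi=\Theta(BD+n\min\{\sqrt B,D\})$.

In one regime the results are tight up to constants. Suppose $D\ge C\ln n$ and batches are limited to $B\le\min\{n/D,\,D/\ln n\}^2$ labels. The Cascade truncated at $\lfloor\sqrt B\rfloor$ has $J=1$, and reproduces $\mathcal A$ exactly with $O(n/\sqrt B)$ such batches in expectation. Lemma 5.2, with $m=\lfloor n/2\rfloor$, $k=\lfloor D/2\rfloor$ and $Q=n$, shows that $\Omega(n/\sqrt B)$ batches can be necessary. In this range, a batch of $B$ noisy labels is worth $\Theta(\sqrt B)$ sequential labels in the worst case.

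## 6 Conclusions

Any sequential active learner over a finite family of models can be made to buy in bulk, and its worst-case cost is determined by how the cost function compares with the square root. Without noise, one batch size suffices for all cost functions. With noise, the Cascade uses sizes from $n/D$ to $nD$, and each size in this range has a corresponding hard problem.

Our bounds leave a polylogarithmic gap. The hard problems are artificial, with exponentially many points and very small $\epsilon$, and natural classes may admit larger discounts. The upper bound assumes that the label distribution lies in, or very near, a known finite family. It does not cover the whole Tsybakov class, where the noise may vary freely from point to point. The Cascade also maintains weights over all models, and we do not know when it can be made computationally efficient.

The change of behavior at $p=1/2$ has a counterpart in multilevel Monte Carlo [19], where the coarsest or the finest level dominates according to how cost grows relative to accuracy. For buying labels, Theorem 5.1 shows that no choice of method removes this change.
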